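# Mixing versus Merging: How Many Reweighted Rankers Does Category-Aware Fairness Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taturyan, Laclau and Clémençon enforce utility parity within each of $A$ item categories by training $L$ reweighted rankers once and then mixing them. Their guarantees compare the result with the best mixture. We determine how far the best mixture can be from the best fair policy. We work at the population level, with errors summed over categories and with signed weights on (category, group) pairs that are fixed before training. For the best choice of weights, the worst-case error of mixing is of order $L^{-1/A}$ without utility targets, and of order $L^{-1/(2A-1)}$ when targets are set after training. We then consider *merging*, which computes the displayed list from the complete rankings that the $L$ rankers return for the user. Its optimal worst-case error is of order $1/L$. In each case the upper and lower bounds match up to universal constants, independent of $A$ and of the position discount.

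## 1 INTRODUCTION

A job platform can serve women and men equally well on average while serving them unequally in every category of offers. Taturyan et al. (2026a) therefore require *conditional utility parity* (CUP), that is, equal utility for both groups within each category. They train a dictionary of $L$ rankers, mostly by reweighting groups and categories, and select a mixture by a second-order cone program. The rankers are black boxes, and the utility targets can be revised without retraining.

Their estimation bounds depend only logarithmically on $L$ and on the number $A$ of categories. The benchmark, however, is the best mixture of the dictionary, and feasibility is assumed. In their experiments the program is sometimes infeasible, and on synthetic data parity is obtained by moving towards uniform rankings. Could a better choice of weights give the same guarantees against *all* fair policies?

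We show that this requires exponentially many rankers. The obstacle is the mixing step, since the rankings themselves contain enough information. A ranking compares every item with every other, so one ranker can probe all categories at once. A mixture discards this information, because each user receives one of the $L$ lists unchanged.

**Contributions** First, we prove lower bounds for mixtures (Section 3). Second, we construct a family of weights and a rule that merges the resulting rankings (Section 4). Third, we obtain the following minimax rates, up to universal constants (Section 5).

| | no targets | targets set after training |
|---|---|---|
| mixing | $L^{-1/A}$ | $L^{-1/(2A-1)}$ |
| merging | $L^{-1}$ | $L^{-1}$ |

These rates concern population rankers, errors summed over categories, and the worst case over catalogues and distributions. The weights may be negative or random. They may depend on the joint law of groups and relevance labels, but not otherwise on the distribution. Merging reads complete rankings. For aggregate parity ($A=1$), mixing has the optimal rate, and for every $A\ge2$ it does not.

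**Related Works** Mixtures of reweighted predictors are also used for classification by Taturyan et al. (2026b). Agarwal et al. (2018) and Alabi et al. (2018) reach fair mixtures with polynomially many reweighted trainings. They choose the weights adaptively, for one set of constraints. Agarwal et al. also propose a non-adaptive grid search when there are few constraints. Our upper bound for mixing is such a grid, and the new part is that no other choice of weights does better. Exponential lower bounds for non-adaptive queries are known for general convex functions (Smith et al., 2017), but they do not address the special functions that ranking utilities induce. The exponent in Proposition 2 is the classical one for approximating convex bodies by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975).

If calibrated conditional expectations are available, they can be post-processed directly (Xian and Zhao, 2024). A ranking objective only determines an order (Ravikumar et al., 2011), and we use only orders. The idea of recovering cardinal information from reweighted predictors comes from the probing reduction of Langford and Zadrozny (2005). Its multiclass version by Wu et al. (2010) uses a grid on the simplex of class weights. In social choice, Amanatidis et al. (2021) ask whether one value exceeds a multiple of another, with a number of adaptive queries that grows with the number of alternatives. Our rankers answer similar questions, but they are fixed in advance, and their number depends on neither the catalogue nor $A$. We also borrow consistent reconstruction from quantization (Goyal et al., 1998) and difference matrices from design theory (Colbourn and Dinitz, 2007).

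**Notation** We write $[L]=\{1,\dots,L\}$, $\mathbf 1=(1,1)$, $e_0=(1,0)$, $e_1=(0,1)$ and $\log_+=\max(\log,0)$. Norms and inner products of matrices are entrywise.

## 2 BACKGROUND AND PRELIMINARIES

### 2.1 Users, policies, utility

We follow Taturyan et al. (2026a). The catalogue $[m]$ is split into $A$ nonempty categories, and item $i$ has category $a(i)$. A user is a triple $(X,G,Y)\sim\mathcal D$ of features, a group in $\{0,1\}$ and a nonzero relevance vector in $\{0,1\}^m$. We assume $p_g=\mathbb P(G=g)>0$.

A *discount* is a sequence $v_1\ge\dots\ge v_K>0$ with sum one, extended by zeros, where $K\le m$. NDCG@$K$ is an example. A policy $P$ maps $x$ to a random permutation of the catalogue. The exposure $\rho_i(P;x)$ is the expected discount at the position of item $i$. With $V=\sum_{j\le\|Y\|_1}v_j$, let

$$U^a_g(P)=\mathbb E\Big[\sum_{i:\,a(i)=a}\rho_i(P;X)\,Y_i/V\ \Big|\ G=g\Big].$$

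The *profile* $\mathbf U(P)=(U_g^a(P))_{a,g}$ is nonnegative and satisfies $\|\mathbf U(P)\|_1\le2$. The utility, the gaps and the total gap are

$$U(P)=\sum_{a,g}p_gU^a_g(P),\qquad \gamma_a(P)=U_1^a(P)-U_0^a(P),\qquad \Gamma(P)=\sum_a|\gamma_a(P)|.$$

A policy satisfies CUP if $\Gamma(P)=0$.

### 2.2 Reweighted rankers

Define $\eta_i(x)\in\mathbb R_+^2$ by $\eta_{i,g}(x)=\mathbb E[\mathbb 1\{G=g\}Y_i/(p_gV)\mid X=x]$. For a weight matrix $w\in\mathbb R^{A\times2}$ with rows $w_a$, let $s_i^w(x)=\langle w_{a(i)},\eta_i(x)\rangle$. Then

$$\langle w,\mathbf U(P)\rangle=\mathbb E\sum_i\rho_i(P;X)\,s_i^w(X).\tag{1}$$

The *reweighted ranker* $R_w$ sorts the items by decreasing $s^w_i(x)$, so it maximizes (1). Ties are always broken by item index.

**Definition 1 (Recipe).** A recipe of size $L$ chooses matrices $w^1,\dots,w^L$, possibly at random, knowing only the catalogue, the discount and the law of $(G,Y)$.

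The weights of Taturyan et al. (2026a) depend on group proportions and on counts of relevant items. Their population versions therefore form a recipe.

**Definition 2 (Mixing and merging).** Given $L$ rankers, $\mathrm{Mix}$ is the set of their convex combinations. $\mathrm{Merge}$ is the set of possibly randomized policies that depend on $x$ only through the $L$ permutations returned at $x$.

### 2.3 Approximation errors

For a class $\mathcal Q$ of policies, define

$$e_{\rm free}(\mathcal Q)=\sup_{P:\,\Gamma(P)=0}\ \inf_{Q\in\mathcal Q}\big\{(U(P)-U(Q))_++\Gamma(Q)\big\},$$

$$e_{\rm tar}(\mathcal Q)=\sup_{P:\,\Gamma(P)=0}\ \inf_{Q\in\mathcal Q}\|\mathbf U(P)-\mathbf U(Q)\|_1,$$

with $\sup\emptyset=0$. The first measures the ability to maximize utility under CUP. The second measures the ability to reach every attainable vector of targets. We write $e_{\rm all}$ for the second quantity with the supremum over all policies, which remains meaningful when exact CUP is infeasible. We have $e_{\rm free}\le2e_{\rm tar}\le2e_{\rm all}\le8$.

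**Remark 1 (Connection to the cone program).** For a target $t_a$, put $x_g=U^a_g(Q)-t_a$. The constraint of Taturyan et al. (2026a) is $\mathcal C^a\le\delta_a$, where $\mathcal C^a=\frac14(x_0+x_1)^2+\sigma_\Xi^2(x_1-x_0)^2$ and $0<\sigma_\Xi<1/2$ is fixed. Hence

$$\sigma_\Xi(|x_0|+|x_1|)\le\sqrt{\mathcal C^a}\le|x_0|+|x_1|.$$

If $e_{\rm tar}(\mathrm{Mix})>\varepsilon$, some targets that a CUP policy meets exactly make their program infeasible for all budgets with $\sum_a\sqrt{\delta_a}\le\sigma_\Xi\varepsilon$.

## 3 LIMITS OF MIXTURE POLICIES

Throughout this section the discount is arbitrary and fixed. We begin with an example in which a mixture can be fair only by losing almost all utility.

**Proposition 1 (Levelling down).** *Let $A\ge2$. For every recipe of size $L$, there are a catalogue and a law, with $Y$ independent of $G$, such that a CUP policy has utility $1/4$ and, with probability at least $1/2$ over the recipe,*

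$$U(Q)\le\frac76\,\Gamma(Q)+\frac{\log(2L)}{A}\qquad\text{for all }Q\in\mathrm{Mix}.$$

With a few rankers per category, fair mixtures then retain only a fraction $O(\log A/A)$ of the best fair utility. The next result covers every dictionary size.

**Theorem 1 (Lower bounds for mixing).** *There is a universal $c>0$ with the following property. For all $A,L\ge1$ and every recipe of size $L$, each of the inequalities*

$$\mathbb E\,e_{\rm free}(\mathrm{Mix})\ge cL^{-1/A},\qquad \mathbb E\,e_{\rm tar}(\mathrm{Mix})\ge cL^{-1/(2A-1)}$$

*holds for some law on a catalogue of $11AK$ items, with $Y$ independent of $G$. This remains true if any of the $R_{w^\ell}$ are replaced by Plackett–Luce policies with scores $s^{w^\ell}$, or by policies chosen by the recipe that ignore $x$.*

Both groups have the same interests in these examples, so the difficulty does not come from unequal base rates. When all targets must be served, an exponential cost remains however the dictionary is obtained, even with full knowledge of $\mathcal D$.

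**Proposition 2 (Arbitrary dictionaries).** *For each $A\ge2$, there is one law on $AK$ items such that the mixtures of any $L$ policies satisfy $e_{\rm tar}\ge L^{-2/(A-1)}/4050$.*

## 4 METHODOLOGY: MERGED POLICIES

### 4.1 The recipe

Write $\eta_i=r_i(1-\phi_i,\phi_i)$. Here $r_i=\|\eta_i\|_1$ is the *magnitude* of item $i$, and $\phi_i\in[0,1]$, defined when $r_i>0$, is its *direction*. Directions can be measured in all categories simultaneously. Ratios of magnitudes involve pairs of categories, and the next lemma handles all pairs together.

**Lemma 1 (Ratio design).** *Let $q=4^n$ with $n\ge1$. There is a set $\Omega$ of at most $8q$ vectors in $(0,\infty)^q$ such that, for all coordinates $c\ne c'$ and all $x\in[0,4]$, some $\omega\in\Omega$ satisfies $|\omega_c/\omega_{c'}-x|\le49/q$.*

Give each category a *colour* $h(a)\in\{0,\dots,q-1\}$. If $A\le q$, take distinct colours. Otherwise draw them independently and uniformly. The recipe $\mathcal W_q$ has three parts.

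1. **Tilts.** For each $u\in q^{-1}\mathbb Z^2$ with $\|u\|_\infty=1$, set $w_a=u$ for all $a$.
2. **Direction probes** (if $A\ge2$). For each $a_0\in\{1,2\}$ and each $u\in\{\mathbf 1,-\mathbf 1\}\cup\{(-k/q,1-k/q):k=0,\dots,q\}$, set $w_{a_0}=0$ and $w_a=u$ for $a\ne a_0$.
3. **Ratio probes.** For each $\omega\in\Omega$, set $w_a=\omega_{h(a)}\mathbf 1$.

Its size is at most $8q+2(q+3)+8q$, which is at most $19q$ for $q\ge6$.

### 4.2 Virtual rankers

The construction tolerates small errors. Call a ranker *accurate* for $w$ if it sorts some scores $\tilde s^w$ satisfying, at every $x$,

$$|\tilde s_i^w-\langle w_{a(i)},\eta_i\rangle|\le\|w_{a(i)}\|_\infty\,r_i/q\qquad\text{for all }i.\tag{2}$$

In particular, $R_w$ is accurate. The scores are never observed.

Given the permutations returned for a user, a *witness* is a matrix $\eta'\in\mathbb R_+^{m\times2}$ together with scores $(\tilde s'^w)_{w\in\mathcal W_q}$ that satisfy (2) for $\eta'$ and produce the same permutations. The truth is a witness. Finding one is a linear feasibility problem of size $O(mq)$. We fix one witness for each tuple of permutations that has one.

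**Definition 3 (Virtual ranker).** Let $\|w\|_\infty\le1$. For each $a$, choose a tilt $u(a)$ with $\big\|w_a-\|w_a\|_\infty u(a)\big\|_\infty\le1/q$. The virtual ranker $\hat R_w$ sorts the items by

$$\hat s_i=\|w_{a(i)}\|_\infty\;\tilde s_i'^{\,u(a(i))}.$$

Every $\hat R_w$ belongs to $\mathrm{Merge}$. It requires no further training and no knowledge of $\mathcal D$.

## 5 THEORETICAL GUARANTEES

The virtual rankers simulate all reweightings at once.

**Theorem 2 (Merging).** *Let $q=4^n\ge256$. For every catalogue, discount and law, and any accurate rankers for $\mathcal W_q$,*

$$\mathbb E\,e_{\rm all}(\mathrm{Merge})\ \le\ \mathbb E\sup_{\|w\|_\infty\le1}\big\langle w,\mathbf U(R_w)-\mathbf U(\hat R_w)\big\rangle\ \le\ \frac{1000}q.$$

*The expectation is over the colours, and can be removed if $A\le q$.*

The witness need not be close to the truth, even up to scale. The proof instead controls the score difference of each pair that $\hat R_w$ misorders. Two categories with the same colour are compared through a third item. This can fail with probability at most $1/q$ at each scale of magnitude, however many categories there are.

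**Theorem 3 (Minimax rates).** *Fix a discount. For $\square\in\{\mathrm{free},\mathrm{tar}\}$, let $\mathfrak E_\square^{\rm mix}$ be the infimum, over recipes of size $L$, of the supremum of $\mathbb E\,e_\square(\mathrm{Mix})$ over catalogues with $A$ categories and over laws. Define $\mathfrak E_\square^{\rm merge}$ in the same way. For all $A,L\ge1$,*

$$\mathfrak E^{\rm mix}_{\rm free}\asymp L^{-1/A},\qquad \mathfrak E^{\rm mix}_{\rm tar}\asymp L^{-1/(2A-1)},\qquad \mathfrak E^{\rm merge}_{\rm free}\asymp\mathfrak E^{\rm merge}_{\rm tar}\asymp L^{-1},$$

*where $\asymp$ hides only universal constants.*

Thus, for $\varepsilon$ below a universal constant, serving all attainable targets to error $\varepsilon$ takes $(\Theta(1/\varepsilon))^{2A-1}$ rankers by mixing and $\Theta(1/\varepsilon)$ by merging.

## 6 CONCLUSION

Refining the categories costs little when estimating a mixture. In the worst case, it costs exponentially many pretrained rankers to make that mixture competitive with all fair policies. Merging the rankings removes the dependence on the number of categories and attains the optimal rate.

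Our results concern approximation, and we have neither optimized the constants nor run experiments. The merging rule uses negative weights, complete rankings and the pointwise condition (2). We leave open the rates for truncated lists and for rankers that are accurate only on average.

# Supplementary Material

**Organization.** Appendix A contains auxiliary lemmas and the conventions for our examples. Appendix B proves the results of Section 3. Appendix C proves those of Sections 4 and 5.

## A AUXILIARY LEMMAS

**Lemma 2 (Duality).** *Let $\mathcal Q$ be the set of mixtures of finitely many policies. For every policy $P$,*

$$\min_{Q\in\mathcal Q}\|\mathbf U(P)-\mathbf U(Q)\|_1=\max_{\|w\|_\infty\le1}\min_{Q\in\mathcal Q}\langle w,\mathbf U(P)-\mathbf U(Q)\rangle.$$

*If $P$ satisfies CUP, the same identity holds for $(U(P)-U(Q))_++\Gamma(Q)$, with the maximum over matrices $w(\mu,\lambda)$ having rows $(\mu p_0-\lambda_a,\ \mu p_1+\lambda_a)$, where $\mu\in[0,1]$ and $\lambda\in[-1,1]^A$.*

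*Proof.* Each loss is the maximum of the bilinear form over the stated set. For the second loss, this follows from

$$\langle w(\mu,\lambda),\mathbf U(P)-\mathbf U(Q)\rangle=\mu(U(P)-U(Q))-\sum_a\lambda_a\gamma_a(Q).$$

Apply von Neumann's minimax theorem. ∎

**Lemma 3 (Small balls).** *Let $T_1,\dots,T_d$ be independent and uniform on $[1/3,2/3]$. For $z\in\mathbb R^d$ and $\varepsilon>0$,*

$$\mathbb P\Big(\sum_j\log_+\frac{|T_j-z_j|}\varepsilon\le d\Big)\le(89\varepsilon)^d.$$

*Proof.* By Markov's inequality, the probability is at most $e^{2d}\prod_j\mathbb E\min(1,\varepsilon^2/|T_j-z_j|^2)$. Each expectation is at most $3\int_{\mathbb R}\min(1,\varepsilon^2/t^2)\,dt=12\varepsilon$, and $12e^2<89$. ∎

**Conventions for the examples.** A *block* is a set of $K$ items of one category that are always relevant together. Its exposure is the sum of the exposures of its items. To *show* a block is to place it in the first $K$ positions.

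In every example, $G$ is a fair coin independent of $X$, and at least one block is relevant. Hence $V=1$ and $\eta_{i,g}(x)=\mathbb P(Y_i=1\mid X=x,G=g)$.

When a law has a hidden parameter, the law of $(G,Y)$ will not depend on it, so neither does the recipe. We may then fix the $L$ matrices and draw the parameter at random. Averaging yields one parameter value that is hard for the randomized recipe.

## B PROOFS FOR SECTION 3

### B.1 Proof of Proposition 1

Let $N=6A$, and give each category $N+2$ blocks. The hidden parameter $\sigma$ is uniform on $\{0,1\}^A$. The features consist of a uniform category $b$ and a uniform assignment of the following roles to its blocks:

- one *balanced* block, with $\eta=\frac14\mathbf 1$;
- one *skewed* block, with $\eta=\frac34e_{\sigma_b}$;
- $N$ *fillers*, with $\eta=\frac3{4N}e_{1-\sigma_b}$.

Exactly one block is relevant, drawn from category $b$ with these probabilities. Given $G$, it is uniform over all blocks of the catalogue. Showing the balanced block satisfies CUP and has utility $1/4$.

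For a policy $Q$, let $x_b$ and $y_b$ be the mean exposures of the balanced and skewed blocks given $b$. Let $\bar x,\bar y$ be their averages over $b$. Then

$$U(Q)\le\frac{\bar x}4+\frac{3\bar y}8+\frac3{8N},\qquad \Gamma(Q)\ge\frac34\Big(\bar y-\frac1N\Big).\tag{3}$$

For $Q=R_w$, the quantity $D_b=x_b-2y_b-1/N$ depends on $\sigma$ only through $\sigma_b$. There are three cases.

- If $w_b=0$, the ranking ignores the roles, so $x_b\le1/N$ and $D_b\le0$.
- If $w_b\ne0$ and $w_{b,0}+w_{b,1}\le0$, some block strictly outscores the balanced one. It is any block of another category if the sum is negative, and the skewed block or a filler if the sum is zero. So $D_b\le0$.
- If $w_{b,0}+w_{b,1}>0$, then with probability at least $1/2$, $\sigma_b$ indexes a largest entry of $w_b$. The skewed block is then strictly best, and $D_b\le-2$. Otherwise $D_b\le1$.

Since $\frac12(\frac32+\frac49)<1$, we have $\mathbb E(3/2)^{D_b}\le1$ in every case. By independence, Markov's inequality and a union bound, with probability at least $1/2$ all $L$ rankers satisfy

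$$\bar x\le2\bar y+\frac1N+\frac{5\log(2L)}{2A}.$$

This inequality is linear, so it passes to mixtures. Combining it with (3) gives

$$U(Q)\le\frac76\Gamma(Q)+\frac3{2N}+\frac{5\log(2L)}{8A}.$$

Finally, $\frac3{2N}=\frac1{4A}\le\frac{3\log(2L)}{8A}$. ∎

### B.2 Proof of Theorem 1

Call a policy *$w$-monotone* if it depends on $x$ only through $s^w(x)$ and never gives an item less exposure than an item of strictly smaller score. The ranker $R_w$ is $w$-monotone. So is the Plackett–Luce policy, because swapping two items into score order cannot decrease the probability of a permutation. A policy that ignores $x$ is $0$-monotone. We prove the theorem for arbitrary $w^\ell$-monotone policies.

Let $d=A$ in the free case and $d=2A-1$ in the target case. Put $\varepsilon=L^{-1/d}/(2\cdot267^2)$.

**Step 1: the law.** The hidden parameter is $\theta\in[1/3,2/3]^{A\times2}$. In the target case its entries are independent and uniform. In the free case the $\theta_{a,1}$ are independent and uniform, and $\theta_{a,0}=1-\theta_{a,1}$.

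Each category has 11 blocks. The features have the following independent components: a uniform category $b$, a surplus $S=\min(1,\varepsilon/T)$ with $T$ uniform on $(0,1]$, and a uniform assignment of roles to the blocks of each category. The roles in category $a$ are:

- two *decoys*, with $\eta=e_g/(6\theta_{a,g})$ for $g=0,1$;
- one *balanced* block, with $\eta=\mathbb 1\{a=b\}\,\dfrac{1+S}{6\|\theta_a\|_1}\,\mathbf 1$;
- eight *fillers*, which share equally the remaining probability of each group.

One block is relevant in each category, independently across categories given $(X,G)$. The law is well defined because, for each group, its decoy and the balanced block each have probability at most $1/2$. Given $G$ alone, the relevant blocks are independent and uniform. Thus $Y$ is independent of $G$, and its law does not depend on $\theta$.

Let $P^\star$ show the balanced block of category $b$. This policy satisfies CUP.

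**Step 2: the regret of one ranker.** Fix $w$, and set

$$M=\max_{a,g}\frac{w_{a,g}}{\theta_{a,g}},\qquad y_b=\frac{w_{b,0}+w_{b,1}}{\|\theta_b\|_1}\le M,\qquad \zeta_b=\begin{cases}1-y_b/M&\text{if }y_b>0,\\ 1&\text{otherwise.}\end{cases}$$

Let $R$ be $w$-monotone, and let $\rho_\star$ be the exposure it gives to the balanced block of category $b$. We claim that

$$\mathbb E[\rho_\star\mid b,S]\le1/2\qquad\text{whenever }S<\zeta_b.$$

If $w_b=0$, the scores do not depend on the roles in category $b$, and the conditional mean is at most $1/11$. Otherwise, the balanced block has score $(1+S)y_b/6$ and the best decoy has score $M/6$. The decoy is strictly better:

- if $y_b>0$, then $(1+S)y_b<(1-\zeta_b^2)M\le M$;
- if $y_b<0$, then $(1+S)y_b<y_b\le M$;
- if $y_b=0$, then $w_b$ has a positive entry, so $M>0$.

The decoy therefore receives at least as much exposure, which proves the claim.

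Under the weights $\theta$, the balanced block of category $b$ has score $(1+S)/6$. Every other block has score at most $1/6$; for a filler, the bound is $\frac43\cdot\frac18$. The variable $S$ is at least $\varepsilon$ and has density $\varepsilon/s^2$ on $[\varepsilon,1)$. By (1),

$$\langle\theta,\mathbf U(P^\star)-\mathbf U(R)\rangle\ge\frac16\,\mathbb E[S(1-\rho_\star)]\ge\frac1{12}\,\mathbb E\big[S\,\mathbb 1\{S<\zeta_b\}\big]=\frac{\varepsilon}{12A}\sum_{b}\log_+\frac{\zeta_b}\varepsilon.\tag{4}$$

Say that $w$ *fits* $\theta$ if $\sum_b\log_+(\zeta_b/\varepsilon)\le A$. If it does not, (4) exceeds $\varepsilon/12$.

**Step 3: a fixed matrix rarely fits.** If $\zeta_b<1$, then $M>0$, and the definitions give

$$\theta_b-w_b/M\in\mathbb R_+^2,\qquad\|\theta_b-w_b/M\|_1=\zeta_b\|\theta_b\|_1.\tag{5}$$

Write $\Pi$ for the projection of $\mathbb R$ onto $[1/3,2/3]$.

*Free case.* If $w_{b,0}+w_{b,1}>0$, put $\hat w_b=w_b/(w_{b,0}+w_{b,1})$ and $z_b=\Pi(\hat w_{b,1})$. Otherwise put $z_b=1/2$. These numbers do not depend on $\theta$. We claim that $|\theta_{b,1}-z_b|\le\zeta_b$.

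This is clear if $\zeta_b\ge1/3$. Otherwise, (5) gives $\theta_b=(1-\zeta_b)\hat w_b+\zeta_b\nu$ for a probability vector $\nu$. Hence

$$|\theta_{b,1}-z_b|\le|\theta_{b,1}-\hat w_{b,1}|=\frac{\zeta_b}{1-\zeta_b}|\nu_1-\theta_{b,1}|\le\zeta_b.$$

By Lemma 3, $w$ fits with probability at most $(89\varepsilon)^A$.

*Target case.* If $w$ has no positive entry, all $\zeta_b$ equal one and $w$ does not fit. Otherwise, rescale $w$ so that its largest entry is one, which leaves the $\zeta_b$ unchanged. Then $1/M\in[1/3,2/3]$, so some $\mu\in\varepsilon\mathbb Z\cap(0,1]$ is within $\varepsilon$ of $1/M$.

If $\zeta_b<1$, the entries of $w_b$ have a positive sum, so $\|w_b\|_\infty\le1$. Then (5) gives

$$|\theta_{b,g}-\Pi(\mu w_{b,g})|\le\tfrac43\zeta_b+\varepsilon\le3\max(\zeta_b,\varepsilon).$$

This bound is trivial if $\zeta_b=1$. Therefore, if $w$ fits, one of at most $1/\varepsilon$ values of $\mu$ satisfies

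$$\sum_{b,g}\log_+\frac{|\theta_{b,g}-\Pi(\mu w_{b,g})|}{3\varepsilon}\le2A.$$

By Lemma 3, $w$ fits with probability at most $\varepsilon^{-1}(267\varepsilon)^{2A}\le(267^2\varepsilon)^{2A-1}$.

**Step 4: mixtures.** In both cases, the probability that some $w^\ell$ fits is at most $L(267^2\varepsilon)^d\le1/2$. If none fits, (4) and linearity give

$$\langle\theta,\mathbf U(P^\star)-\mathbf U(Q)\rangle\ge\varepsilon/12\qquad\text{for all }Q\in\mathrm{Mix}.$$

We have $\|\theta\|_\infty\le1$. In the free case, moreover, $\theta=w(1,\lambda)$ with $\lambda_a=\theta_{a,1}-1/2$. By Lemma 2, the relevant error is at least $\varepsilon/12$ on this event. Its expectation is at least $\varepsilon/24$. ∎

### B.3 Proof of Proposition 2

Let $d=A-1$, and let each category be one block. Take $X=(b,T)$ uniform on $[d]\times[0,1]$. For both groups, the only relevant block is $b$ with probability $T$, and $b+1$ otherwise. Every policy satisfies CUP.

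For $\theta\in[1,2]^A$, put $w_a=\theta_a\mathbf 1/2$ and $\tau_b=\theta_{b+1}/(\theta_b+\theta_{b+1})$. Almost surely, $R_w$ shows block $b$ if $T>\tau_b$, and block $b+1$ otherwise.

Fix a policy $Q$. Let $f_b(t)$ be the exposure it gives to block $b$ at $(b,t)$. Put $z_b=1-\int_0^1f_b$ and $g_b(t)=|f_b(t)-\mathbb 1\{t>\tau_b\}|$. Block $b+1$ has exposure at most $1-f_b$, so

$$\langle w,\mathbf U(R_w)-\mathbf U(Q)\rangle\ge\frac1d\sum_b(\theta_b+\theta_{b+1})\int_0^1|t-\tau_b|\,g_b(t)\,dt\ge\frac1{2d}\sum_b(\tau_b-z_b)^2.$$

The last step uses $\int g_b\ge|\tau_b-z_b|$ and $\int|t-\tau_b|g_b\ge(\int g_b)^2/4$. The latter holds because $0\le g_b\le1$, so the integral is smallest for the indicator of an interval centred at $\tau_b$.

Draw $\theta$ uniformly. Since $\partial\tau_b/\partial\theta_{b+1}\ge1/9$, the conditional density of $\tau_b$ given $\theta_1,\dots,\theta_b$ is at most 9. Successive conditioning gives

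$$\mathbb P\Big(\sum_b(\tau_b-z_b)^2\le d\varepsilon^2\Big)\le e^d\,\mathbb E\prod_be^{-(\tau_b-z_b)^2/\varepsilon^2}\le(9e\sqrt\pi\,\varepsilon)^d\le(44\varepsilon)^d.$$

Take $\varepsilon=L^{-1/d}/45$. By a union bound, for some $\theta$ all $L$ policies have regret at least $\varepsilon^2/2$, and so do their mixtures. Since $\|w\|_\infty\le1$, Lemma 2 concludes the proof. ∎

## C PROOFS FOR SECTIONS 4 AND 5

### C.1 Proof of Lemma 1

Write each $c\in\{0,\dots,q-1\}$ with two digits $c_1,c_2$ in base $2^n$. For $k\in[n]$, choose a prime $q_k\in[2^{-k}q,\,2^{1-k}q]$ by Bertrand's postulate. Let $\Omega$ consist of the vectors

$$\omega_c=16^{\,k\{c_j\ell/q_k+e\}},\qquad k\in[n],\quad j\in\{1,2\},\quad\ell\in[q_k],\quad e\in\{0,\tfrac12\},$$

where $\{\cdot\}$ in the exponent is the fractional part. There are at most $\sum_k4q_k\le8q$ of them.

Fix $c\ne c'$, a scale $k$, and an integer $0\le d\le q_k/2$. Some digit $j$ differs between $c$ and $c'$. It also differs modulo $q_k$, because $q_k\ge2^n$. Choose $\ell$ with $(c_j-c'_j)\ell\equiv d\pmod{q_k}$, and then $e$ with $\{c'_j\ell/q_k+e\}<1/2$. This gives $\omega_c/\omega_{c'}=16^{kd/q_k}$. Exchanging $c$ and $c'$ gives the same for $-d$.

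For $x\in[1/q,4]$, take the least $k\ge1$ with $x\ge4^{-k}$. Then $k\le n$, $x\le4^{2-k}$, and $x=16^{ky}$ with $|y|\le1/2$. Rounding $yq_k$ towards zero gives an available ratio within a factor $16^{k/q_k}$ of $x$.

We have $k/q_k\le n2^{-n}\le1/2$, and $16^z\le1+6z$ on $[0,1/2]$. The ratio therefore differs from $x$ by at most

$$4^{2-k}\cdot\frac{6k2^k}q=\frac{96\,k2^{-k}}q\le\frac{48}q.$$

For $x<1/q$, use the ratio found for $1/q$. ∎

### C.2 Proof of Theorem 2

Fix the features $x$. Primes denote the quantities of the chosen witness.

**Lemma 4 (Decoding).** *Suppose $A\ge2$.*

1. *We have $r_i=0$ if and only if $r'_i=0$.*
2. *If $r_i>0$, then $|\phi_i-\phi_i'|\le3/q$.*
3. *If $i,j$ have different colours and $0<r_j\le2r_i$, then $|r_j/r_i-r_j'/r_i'|\le128/q$.*

*Proof.* For the first two claims, choose $a_0\in\{1,2\}\setminus\{a(i)\}$ and an item $o$ in category $a_0$. By (2), $o$ has score exactly zero in the direction probes for $a_0$, under both the truth and the witness.

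1. If $r_i=0$, the probes $\mathbf 1$ and $-\mathbf 1$ both order $i,o$ by index. If $r_i>0$, they order them in opposite ways. The same holds for $r_i'$.

2. In the probe $(-t,1-t)$, the score of $i$ is within $r_i/q$ of $r_i(\phi_i-t)$, and likewise for the witness. If $|\phi_i-\phi'_i|>3/q$, some multiple $t$ of $1/q$ lies between them at distance greater than $1/q$ from both. The truth and the witness would then order $i,o$ differently.

3. Put $\beta=r_j/r_i$ and $\beta'=r_j'/r_i'$. Consider a ratio probe with $t=\omega_{h(a(i))}/\omega_{h(a(j))}\le4$. If $i$ precedes $j$, then (2) gives $\beta,\beta'\le t\frac{q+1}{q-1}\le t+12/q$. Otherwise $\beta,\beta'\ge t\frac{q-1}{q+1}\ge t-12/q$.

   Suppose $|\beta-\beta'|>128/q$. Apply Lemma 1 at the point at distance $64/q$ from $\beta$ towards $\beta'$. This gives a probe with $t\le2+113/q\le4$ lying between $\beta$ and $\beta'$, at distance at least $15/q$ from both. Neither alternative can then hold. ∎

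An item has *level* $t\in\mathbb Z$ if $2^t\le r_i<2^{t+1}$. For each occupied level $t$, list all items of magnitude less than $2^{t+1}$ by decreasing magnitude. Let $o_1$ be the first item, and let $o_2$ be the first whose category differs from that of $o_1$. Call the level *bad* if $o_2$ exists and has the same colour as $o_1$, and let $B_t$ be the indicator of this event.

The items $o_1,o_2$ do not depend on the colours. Hence $\mathbb EB_t\le1/q$, and $B_t=0$ when $A\le q$.

**Lemma 5 (Misordered pairs).** *Let $\|w\|_\infty\le1$ and $s=s^w(x)$. Let $i$ have level $t$, and let $r_j\le r_i$. If, among $i$ and $j$, the ranker $\hat R_w$ places first the one with strictly smaller score $s$, then*

$$|s_i-s_j|\le(480/q+2B_t)\,r_i.$$

*Proof.* Since $|s_k|\le r_k$ for every item $k$, we may assume $B_t=0$.

Suppose first that $i,j$ lie in the same category $a$. Then $w_a\ne0$, and $\hat R_w$ orders them as the tilt $u(a)$ does. The true scores of that tilt satisfy $\big|\|w_a\|_\infty\tilde s_k^{u(a)}-s_k\big|\le2r_k/q$ for $k\in\{i,j\}$. Hence $|s_i-s_j|\le4r_i/q$.

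Suppose now that their categories differ. Put $\beta=r_j/r_i$ and $\beta'=r_j'/r_i'$. We claim that

$$|\beta-\beta'|\le448/q.\tag{6}$$

Lemma 4 gives this if $r_j=0$ or if the colours differ. In the remaining case, both items appear in the list for level $t$, and at least one is outside the category of $o_1$. Thus $o_2$ exists, and

$$r_j\le r_{o_2}\le r_{o_1}<2r_i.$$

Since the level is not bad, some $o\in\{o_1,o_2\}$ has a colour different from the common colour of $i$ and $j$. Lemma 4 applies to both $\beta_1=r_o/r_i\le2$ and $\beta_2=r_j/r_o\le1$. In particular $\beta_1'\le5/2$, and

$$|\beta-\beta'|\le|\beta_1-\beta_1'|\,\beta_2+\beta_1'\,|\beta_2-\beta_2'|\le\tfrac72\cdot\frac{128}q.$$

This proves (6), and also gives $\beta'\le3$.

For each item $k$, Definition 3 and (2) give $|\hat s_k-\langle w_{a(k)},\eta_k'\rangle|\le2r_k'/q$. If $r_k=0$, then $s_k=\hat s_k=0$. Otherwise, part 2 of Lemma 4 yields

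$$|\hat s_k/r_k'-s_k/r_k|\le2/q+2|\phi_k-\phi'_k|\le8/q.$$

Together with (6) and $|s_j|\le r_j$, this gives

$$\Big|\frac{\hat s_i-\hat s_j}{r_i'}-\frac{s_i-s_j}{r_i}\Big|\le\frac8q+\frac{8\beta'}q+|\beta-\beta'|\le\frac{480}q.$$

By hypothesis, the product of the two differences is at most zero. The bound follows. ∎

We can now prove the theorem. Let $N_k$ be the sum of the $k$ largest magnitudes. Let $N_{k,t}$ be the sum of the $k$ largest magnitudes of level $t$, or of all of them if there are fewer. Then

$$\sum_tN_{k,t}\le5N_k.\tag{7}$$

Indeed, if the $k$-th largest magnitude is zero, the left side equals $N_k$. Otherwise let $t_0$ be its level. The higher levels contribute at most $N_k$. The others contribute at most $k\sum_{t\le t_0}2^{t+1}=4k2^{t_0}\le4N_k$.

Let $T_k$ and $\hat T_k$ be the sets of the first $k$ items under $R_w$ and $\hat R_w$. Match $T_k\setminus\hat T_k$ with $\hat T_k\setminus T_k$. This gives at most $k$ disjoint pairs, each of which has equal true scores or is misordered. Apply Lemma 5 to each misordered pair, with $i$ its member of larger magnitude. We obtain

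$$\sum_{i\in T_k}s_i-\sum_{i\in\hat T_k}s_i\le\frac{480}qN_k+2\sum_tB_tN_{k,t}.$$

The right side does not depend on $w$. By (7), its mean over the colours is at most $490N_k/q$.

Multiply by $v_k-v_{k+1}\ge0$, sum over $k\in[m]$, and integrate over $x$. By (1) and summation by parts,

$$\mathbb E\sup_{\|w\|_\infty\le1}\langle w,\mathbf U(R_w)-\mathbf U(\hat R_w)\rangle\le\frac{490}q\,\mathbb E\sum_k(v_k-v_{k+1})N_k(X).$$

The last expectation equals $\|\mathbf U(R)\|_1$, where $R$ is the ranker with all weights equal to one. It is therefore at most 2, which proves the second inequality of the theorem.

For fixed colours there are finitely many virtual rankers, since each is a map from tuples of permutations to permutations. Their mixtures belong to $\mathrm{Merge}$. Lemma 2 and the optimality of $R_w$ give the first inequality. ∎

### C.3 Proof of Theorem 3

**Mixing.** Theorem 1 gives the lower bounds. For the upper bounds, let $d\in\{A,2A-1\}$ as before, and let $k=\lfloor L^{1/d}/4\rfloor$. If $k=0$, the trivial bound 8 suffices. Otherwise $k\ge L^{1/d}/8$.

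Cut each facet of $[-1,1]^{d+1}$ into $k^d$ equal cubes and take their centres. There are $2(d+1)k^d\le(4k)^d\le L$ centres. Every point of $[-1,1]^{d+1}$ is within $1/k$, in sup norm, of a nonnegative multiple of a centre.

In the target case, use the centres as weights. In the free case, use their images under the linear map $(\mu,\lambda)\mapsto w(\mu,\lambda)$, which expands distances by a factor at most 2. Each $w$ in Lemma 2 is then within $2/k$ of some $tw^\ell$ with $t\ge0$. Since $R_{w^\ell}$ maximizes $\langle tw^\ell,\mathbf U(\cdot)\rangle$,

$$\langle w,\mathbf U(P)-\mathbf U(R_{w^\ell})\rangle\le\frac2k\,\|\mathbf U(P)-\mathbf U(R_{w^\ell})\|_1\le\frac8k\le64L^{-1/d}.$$

Lemma 2 gives the upper bounds.

**Merging, upper bound.** If $L\ge19\cdot256$, apply Theorem 2 with the largest $q=4^n\le L/19$. This $q$ exceeds $L/76$. For smaller $L$, use the trivial bound.

**Merging, lower bound.** Let $\varepsilon=1/(12L)$, and draw the hidden parameter $\theta$ uniformly from $[0,1]$. Category 1 has two blocks, exactly one of which is relevant. Every other category has one item, which is never relevant.

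Let $X=(\sigma,\tau)$ be uniform on $\{\pm1\}^2$, and put $z(t)=\frac14(t,t-1)$. The first and second blocks have, respectively,

$$\eta=\tfrac12\mathbf 1+\sigma z(\theta+\tau\varepsilon)\qquad\text{and}\qquad\eta=\tfrac12\mathbf 1-\sigma z(\theta+\tau\varepsilon).$$

Given $G$, the relevant block is uniform.

Let $P^\star$ show the first block if $\sigma\tau=1$, and the second otherwise. Its utilities in category 1 are

$$\tfrac12\mathbf 1+\mathbb E[\tau z(\theta+\tau\varepsilon)]=(\tfrac12+\tfrac\varepsilon4)\mathbf 1,$$

so it satisfies CUP.

The output of $R_w$ is determined by $\sigma$ and by the signs of three affine functions at $t=\theta+\tau\varepsilon$. These are $\langle w_1,z(t)\rangle$ and $\langle w_1,\frac12\mathbf 1\pm z(t)\rangle$. An affine function has different signs at $\theta\pm\varepsilon$ with probability at most $2\varepsilon$. Hence, with probability at least $1-6L\varepsilon=1/2$, none of the $L$ rankings depends on $\tau$. On this event, no merged policy depends on $\tau$ either.

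Under the weights $(1-\theta,\theta)$, the two blocks have scores $\frac12\pm\sigma\tau\varepsilon/4$. Each averages to $1/2$ over $\tau$. By (1), on the same event every merged policy satisfies

$$U(Q)+(\theta-\tfrac12)\gamma_1(Q)\le\tfrac12.$$

It follows that $U(P^\star)-U(Q)+\Gamma(Q)\ge\varepsilon/4$. Thus $\mathfrak E^{\rm merge}_{\rm free}\ge1/(96L)$, and the inequality $e_{\rm free}\le2e_{\rm tar}$ completes the proof. ∎
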